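# Counting the Representations of Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of the *stop gradient* and *exponential moving average* procedures usually conclude that they select some eigenvectors of a matrix computed from the data. For inputs of dimension $m$, this leaves at most $2^m$ possible feature spaces. We ask how many different representations these procedures can actually learn from one data distribution, in the linear model with weight decay of Ponce et al. (2026), and show that the maximum is $2^{\Theta(m^2)}$. On the algebraic side, the number of full-rank equilibria, up to rotations, can reach the sixth root of the Bézout bound given by these authors. On the dynamical side, there are open sets of data, containing standard Gaussian augmentation models, with $2^{\Omega(m^2)}$ *exponentially stable* representations whose feature spaces are all different. The same representations are stable for stop gradient and for *every* value of the moving average parameter. No data distribution has more than $7^{m(m+1)/2}$ of them.

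## 1 Introduction

*Non-contrastive* self-supervised learning trains an encoder and a predictor so that the code of one view of a data point predicts the code of another. The target code comes from a teacher, which is a detached copy of the encoder in SimSiam (Chen and He, 2021) and a running average of it in BYOL (Grill et al., 2020). We refer to these *stop gradient* and *exponential moving average* procedures as SG and EMA.

Ponce et al. (2026) show that, in general, neither procedure follows the gradient of a function. For linear networks, they then describe the full-rank equilibria without assuming that the data covariances commute. These equilibria form $K$ algebraic varieties, one for each positive definite solution of a quadratic matrix equation, and Bézout's theorem gives $K\le 2^{m(m+1)/2}$ for generic data. This bound looks very wasteful. A mode-by-mode analysis produces only $2^m$ solutions, and a generic algebraic Riccati equation, which has the same Bézout bound, has at most $2^m$ symmetric solutions (Lancaster and Rodman, 1995).

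**Problem statement.** (a) Is the exponent in the largest possible number of equilibria linear or quadratic in $m$? (b) If it is quadratic, can that many equilibria be stable, so that training may end at any of them? (c) Does this require a special pattern of correlations between the inputs?

**Main contributions.**

1. We characterize the equilibria of every rank (Proposition 3.1), and deduce that there are at most $7^{m(m+1)/2}$ attractors (Corollary 3.2).
2. We prove that $K\ge 2^{m(m+1)/12}$ on an open set of data (Proposition 3.4).
3. We prove, as our main result, that SG and EMA have at least $2^{r(r+1)/6}$ attractors, with $r=\lfloor m/11\rfloor$, on an open set of data (Theorem 4.4). Their feature spaces are pairwise distinct.
4. The data in this theorem are built by weakly coupling groups of inputs through three matrices. We show that *almost every* choice of these matrices gives $2^{\Omega(m^2)}$ attractors (Proposition 4.6).

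The proofs are collected in Section 6.

### 1.1 Related work

For linear autoencoders, Baldi and Hornik (1989) index the critical points by sets of eigenvectors. Similar descriptions hold for linear non-contrastive learning under isotropy, diagonality or orthogonality assumptions (Tian et al., 2021; Tang et al., 2023; Littwin et al., 2024). De Melo Costa et al. (2026) count the modes that escape from the collapsed state.

The most complete classification we know of is due to Arbel et al. (2026). They allow arbitrary encoders, use an optimal linear predictor, and penalize the norm of the features instead of that of the encoder weights. All equilibria are then spanned by canonical correlation directions, and the stable ones are indexed, up to rotations, by two integers. Our results show that no such classification extends to ordinary weight decay. For that model, Ponce et al. (2026) prove an existence result for small weight decay and solve the case $m=1$. We know of no earlier lower bound that is superexponential in $m$, for equilibria or for attractors.

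We borrow several tools. The weights in Lemma 3.3 are those with which Strassen (1987) degenerates matrix multiplication into quadratically many independent products. Obtaining real roots by deforming binomial systems is Viro's method (see Sturmfels, 1994). The subspace problems of Section 4.2 are *quiver Grassmannians*, which are known to encode arbitrary projective varieties (Reineke, 2013). Their generic complex points are counted by Crawley-Boevey (1996) and Derksen et al. (2007). The use of a circle action to bound a real count by a complex count of half the size is taken from Fehér and Matszangosz (2022).

## 2 Problem setting

Let $x,y\in\mathbb R^m$ be the two views, and set $\Sigma=\mathbb E[xx^T]$ and $T=\mathbb E[yx^T]$. The *data* are the pair $(\Sigma,T)$, with $\Sigma\succ0$ and $T$ arbitrary. We call them an *augmentation model* when $T$ is symmetric and $0\prec T\prec\Sigma$. They are then the moments of $x=z+\xi$ and $y=z+\xi'$, for independent centered Gaussian vectors $z,\xi,\xi'$ with covariances $T$, $\Sigma-T$ and $\Sigma-T$.

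The encoder $A$ and the teacher $C$ are $n\times m$ matrices, the predictor $B$ is $n\times n$, and $\lambda>0$ is the weight decay. The continuous EMA dynamics, with $\alpha<1$, are

$$
\dot A=-(B^TR+\lambda A),\qquad \dot B=-(RA^T+\lambda B),\qquad \dot C=(1-\alpha)(A-C),\tag{1}
$$

where $R=BA\Sigma-CT$. The SG dynamics consist of the first two equations with $C=A$. The two systems have the same equilibria, and both satisfy the identity (Tian et al., 2021; Ponce et al., 2026)

$$
B^T\dot B-\dot AA^T=\lambda(AA^T-B^TB).\tag{2}
$$

An orthogonal matrix $O$ acts on solutions by $(A,B,C)\mapsto(OA,OBO^T,OC)$. This only changes the basis of the code space, so we count *orbits* of equilibria. An orbit has a *Gram matrix* $S=A^TA$. Its *feature space* is the range of $S$, and its *rank* is that of $S$.

**Definition 2.1.** An orbit $\mathcal O$ of equilibria is an *attractor* if the Jacobian of the dynamics at its points has the eigenvalue $0$ with algebraic multiplicity $\dim\mathcal O$, and all its other eigenvalues have negative real part.

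Such an orbit is a normally attracting compact manifold, so every trajectory started near it converges exponentially to one of its points (Hirsch et al., 1977). In particular, it is reached with positive probability from a Gaussian initialization of $(A,B)$ with $C=A$.

A solution of a square system of equations is called *nondegenerate* when the derivative of the system is invertible there.

## 3 An algebraic perspective

### 3.1 Equilibria of arbitrary rank

**Proposition 3.1.** *(a) Every orbit of equilibria of rank $k$ contains a point*

$$
A=C=\begin{bmatrix}B_1^TU^T\\0\end{bmatrix},\qquad B=\begin{bmatrix}B_1&0\\0&0\end{bmatrix},
$$

*where $U\in\mathbb R^{m\times k}$ and the invertible matrix $B_1\in\mathbb R^{k\times k}$ satisfy*

$$
\Sigma UB_1B_1^T-T^TUB_1+\lambda U=0,\qquad U^TU=\mathrm{Id}.\tag{3}
$$

*Conversely, every such solution of Eq. (3) defines an equilibrium for each $n\ge k$.*

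*(b) An orbit of equilibria is determined by its Gram matrix. A positive semidefinite matrix $S$ of rank at most $n$ is such a Gram matrix if and only if*

$$
(\Sigma S+\lambda\,\mathrm{Id})\,P\,(S\Sigma+\lambda\,\mathrm{Id})=T^TST,\tag{4}
$$

*where $P$ is the orthogonal projector onto the range of $S$.*

The case $P=\mathrm{Id}$ is Proposition 4.5 of Ponce et al. (2026), and $K$ is the number of positive definite solutions in that case.

**Corollary 3.2.** *For all data and all $n$, $\lambda$ and $\alpha$, the SG and EMA dynamics each have at most $7^{m(m+1)/2}$ attractors.*

When $\Sigma$ is a multiple of the identity, Eq. (3) shows that every feature space is invariant under $T^T$. There are then at most $2^m$ of them if $T$ has distinct eigenvalues. For general $\Sigma$, Eq. (3) is not an eigenvalue problem, because it contains $B_1B_1^T$ in place of $B_1^2$.

### 3.2 The Bézout bound has the right order

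All our lower bounds rest on the following lemma.

**Lemma 3.3.** *For every $r\ge1$, there are a real diagonal matrix $\Lambda$ and a real symmetric matrix $Q$, both $r\times r$, such that*

$$
X^2-\Lambda X\Lambda=Q\tag{5}
$$

*has at least $2^{r(r+1)/6}$ nondegenerate real solutions, of which at least $2^{r(r+1)/12}$ are symmetric.*

Equation (5) turns out to be a scaling limit of Eq. (4) near an isotropic model. This answers question (a).

**Proposition 3.4.** *For every $m\ge1$ and $\lambda>0$, there is an open set of data, containing augmentation models, on which Eq. (4) with $P=\mathrm{Id}$ has at least $2^{m(m+1)/12}$ nondegenerate positive definite solutions.*

## 4 A dynamical system perspective

### 4.1 One stability test for SG and EMA

Given a solution $(U,B_1)$ of Eq. (3), with $S=UB_1B_1^TU^T$, and a complex number $\gamma$, define a linear operator on $\mathbb C^{m\times k}$ by

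$$
\mathcal D_\gamma\Psi=\Sigma\Psi B_1B_1^T-\gamma T^T\Psi B_1+\lambda\Psi+\Sigma S\Psi-\lambda U\Psi^TU.\tag{6}
$$

Transposes are taken without conjugation. Call the solution *uniformly stable* if $\mu+\mathcal D_\gamma$ is invertible for all $(\mu,\gamma)$ in the closed set

$$
\Omega=\{(\mu,\gamma)\in\mathbb C^2:\ \operatorname{Re}\mu\ge0,\ |\gamma|\le1,\ \operatorname{Re}(\bar\mu(1-\gamma))\ge0\}.
$$

**Lemma 4.1.** *(a) The eigenvalues of $-\mathcal D_1$ are eigenvalues of the SG Jacobian.*

*(b) A uniformly stable solution of rank $k$ defines an attractor of SG, and of EMA for every $\alpha<1$, for every $n\ge k$.*

*(c) If $\mathcal D_1$ is invertible, the solution extends continuously to all nearby data. If it is uniformly stable, it remains so for all nearby data.*

Ponce et al. (2026, Proposition 4.10) state that equilibria are generically stable, which would reduce question (b) to Proposition 3.4. We cannot use this statement, since it fails even modulo rotations. Take $\Sigma=8\,\mathrm{Id}$, $T=6\,\mathrm{Id}$, $\lambda=1$, $U=\mathrm{Id}$ and $B_1=\mathrm{Id}/4$. Then $\mathcal D_1\Psi=\Psi/2-\Psi^T$ is invertible and has the eigenvalue $-1/2$. By Lemma 4.1, all nearby data have an unstable equilibrium, in every dimension. Stable equilibria therefore need a separate construction.

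### 4.2 Turning subspace problems into attractors

Let $M_1,M_2,M_3$ be real $2r\times3r$ matrices. A *compatible pair* consists of $r$-dimensional subspaces $V\subset\mathbb R^{2r}$ and $V'\subset\mathbb R^{3r}$ such that

$$
M_cV'\subset V\qquad(c=1,2,3).\tag{7}
$$

These are $3r^2$ equations on a manifold of dimension $3r^2$. Tangent vectors are pairs of linear maps $\psi:V\to V^\perp$ and $\psi':V'\to V'^\perp$. The derivative of the $c$-th condition is

$$
L_c(\psi,\psi')=P_{V^\perp}M_c\psi'-\psi M_c|_{V'},
$$

where $P_{V^\perp}$ is the orthogonal projector onto $V^\perp$. A compatible pair is thus nondegenerate when $L_1,L_2,L_3$ have no common kernel.

Let us encode this problem in the data. Fix $\omega>1$ and $m\ge11r$. Split the coordinates of $\mathbb R^m$ into blocks $F_0,\dots,F_5$ of dimensions $2r,2r,2r,2r,3r$ and $m-11r$. Let $D$ be the diagonal matrix equal to $\beta_a=(2\omega)^{-a-1}$ on $F_a$, and put

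$$
\kappa(b,b')=\frac{(\omega b-b')(b-b')(b-\omega b')}{(\omega+1)\,\big(\omega b^2-(\omega+1)bb'+\omega b'^2\big)},\qquad \kappa_{ac}=\kappa(\beta_a,\beta_c).
$$

Note that $\kappa_{ac}=-\kappa_{ca}>0$ when $a<c$. For $\zeta>0$, let $Z$ be the symmetric matrix whose only nonzero blocks above the diagonal are

$$
Z_{0c}=\sqrt{\beta_c/\kappa_{0c}}\ \mathrm{Id},\qquad Z_{c4}=\sqrt{\zeta/\kappa_{c4}}\ M_c\qquad(c=1,2,3).
$$

Finally, for small $\varepsilon>0$, let $G=\mathrm{Id}+\varepsilon Z$ and

$$
\begin{aligned}
\Sigma&=\lambda G^{-1/2}\hat\Sigma G^{-1/2},&\hat\Sigma&=\omega D^{-2}+\varepsilon D^{-1}ZD^{-1},\\
T&=\lambda G^{-1/2}\hat TG^{-1/2},&\hat T&=(\omega+1)D^{-1}+\varepsilon(D^{-1}Z+ZD^{-1}).
\end{aligned}\tag{8}
$$

**Proposition 4.2.** *Fix a finite set of nondegenerate compatible pairs. For every small enough $\zeta>0$, and then every small enough $\varepsilon>0$, the data (8) form an augmentation model, and each pair $(V,V')$ in the set gives a uniformly stable solution of rank $5r$ with feature space*

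$$
G^{1/2}\,(V\oplus V^\perp\oplus V^\perp\oplus V^\perp\oplus V'\oplus0).\tag{9}
$$

*Proof sketch.* At $\varepsilon=0$, the features in each block can rotate freely within that block. The coupling creates forces of order $\varepsilon^2$ between blocks. Since $\kappa$ is antisymmetric, these forces are not a gradient: the block with the smaller $\beta_a$ moves toward orthogonality with the other, which moves away from it. The three middle blocks lock onto the complement of the subspace in $F_0$, and pass on the forces they receive with the opposite sign. The remaining slow motion is gradient descent on the violation of Eq. (7). ∎

### 4.3 Counting attractors

**Lemma 4.3.** *For every $r\ge1$, some triple $(M_1,M_2,M_3)$ has at least $2^{r(r+1)/6}$ nondegenerate compatible pairs.*

We can now answer question (b).

**Theorem 4.4.** *Let $\lambda>0$, $\omega>1$, $r\geq1$ and $m\ge11r$. Arbitrarily close to the diagonal data $(\lambda\omega D^{-2},\lambda(\omega+1)D^{-1})$, there is an open set of data, containing augmentation models, with the following property. For every $n\ge5r$, there are at least $2^{r(r+1)/6}$ orbits of rank $5r$, with pairwise distinct feature spaces, that are attractors of SG and of EMA for every $\alpha<1$.*

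**Corollary 4.5.** *For $n\ge m/2$, the largest number $N(m,n)$ of attractors over all data satisfies, for either procedure,*

$$
\frac{m^2}{726}-O(m)\ \le\ \log_2N(m,n)\ \le\ 1.41\,m(m+1).
$$

A matrix with distinct eigenvalues has at most $2^m$ invariant subspaces. So whichever such matrix one computes from these data, the fraction of our attractors whose feature spaces it leaves invariant is at most $2^{-m^2/726+O(m)}$.

The condition number of $\Sigma$ in the theorem is bounded independently of $m$. The weight decay need not be close to the collapse threshold either. A scalar mode with variance $\rho$ and cross-covariance $\tau$ has nonzero equilibria when $\lambda\le\tau^2/(4\rho)$ (Ponce et al., 2026, Proposition 4.11). For our diagonal data, this threshold is $(\omega+1)^2/(4\omega)$ times $\lambda$, and $\omega$ is arbitrary. Note also that when $n=5r$, the attractors use every dimension of the code space.

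The matrices of Lemma 4.3 are very special. The next result, which answers question (c), shows that Gaussian random matrices also work with probability one, with a smaller constant.

**Proposition 4.6.** *Let $r$ be even. Lebesgue almost every triple $(M_1,M_2,M_3)$ has at least $2^{r(r+2)/24}$ compatible pairs, all nondegenerate. Consequently, for $\zeta$ and then $\varepsilon$ small enough depending on the triple, the data (8) have at least that many attractors, for SG and for every $\alpha<1$, whenever $n\ge5r$.*

## 5 Conclusions

With weight decay and anisotropic data, the outcome of linear SG or EMA training can retain $\Theta(m^2)$ bits of information about its initialization, where a choice of eigenvectors accounts for only $m$. Tuning the moving average does not remove this multiplicity. A general spectral description of what these procedures learn is therefore impossible, and needs some further hypothesis such as whitened inputs or a penalty on the features.

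Our results concern the continuous dynamics and the worst case over data. We give no lower bound on the size of the open sets, on the basins of attraction, or on the distances between attractors, and all three may be very small. The best constants in the exponents remain open, as does the number of attractors for natural data.

## 6 Proofs

Matrix norms are Frobenius norms. A linear map is *Hurwitz* when all its eigenvalues have negative real part.

### Proof of Proposition 3.1

At an equilibrium we have $C=A$, and $\dot B=0$ gives

$$
B=ATA^T(A\Sigma A^T+\lambda\,\mathrm{Id})^{-1}.
$$

Since $S$ determines $A$ up to an orthogonal factor on the left, it determines the orbit.

Rotate so that $A$ consists of a block $A_1$ of $k$ independent rows followed by zero rows. The formula above then gives $B=\operatorname{diag}(B_1,0)$. By Eq. (2), $B_1^TB_1=A_1A_1^T$. Hence $B_1$ is invertible and $U=A_1^TB_1^{-1}$ has orthonormal columns.

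The nonzero block of $R$ is $R_1=B_1B_1^TU^T\Sigma-B_1^TU^TT$. The condition $\dot A=0$ reads $R_1=-\lambda U^T$, which is Eq. (3). Conversely, this condition implies $R_1A_1^T=-\lambda B_1$, that is, $\dot B=0$. This proves (a).

Since $S=UB_1B_1^TU^T$, the first equation in (3) can be written

$$
(\Sigma S+\lambda\,\mathrm{Id})U=T^TUB_1.
$$

Multiplying each side on the right by its transpose gives Eq. (4).

Conversely, suppose that $S\succeq0$ has rank $k$ and satisfies Eq. (4). Let the columns of $U$ be an orthonormal basis of its range, and let $B_0=(U^TSU)^{1/2}$. The $m\times k$ matrices $Y=(\Sigma S+\lambda\,\mathrm{Id})U$ and $Y'=T^TUB_0$ satisfy $YY^T=Y'Y'^T$. So $Y=Y'O$ for some orthogonal $O$, and $(U,B_0O)$ solves Eq. (3). ∎

### Proof of Corollary 3.2

Expanding Eq. (4) and using $PS=S$ shows that it is equivalent to $P=\Pi(S)$, where

$$
\Pi(S)=\lambda^{-2}\big(T^TST-\Sigma S^2\Sigma-\lambda\Sigma S-\lambda S\Sigma\big).
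$$

Let $\mathcal Z$ be the set of real symmetric matrices $S$ with $\Pi(S)^2=\Pi(S)$ and $\Pi(S)S=S$. It contains all Gram matrices of equilibria. A subset of $\mathbb R^p$ defined by polynomials of degree at most $d$ has at most $d(2d-1)^{p-1}$ connected components (Milnor, 1964). With $d=4$, the set $\mathcal Z$ has at most $7^{m(m+1)/2}$ components.

It remains to show that the Gram matrix $S$ of an attractor $\mathcal O$, say of rank $k$, is isolated in $\mathcal Z$. Let $S_j\to S$ in $\mathcal Z$. For large $j$, the projector $\Pi(S_j)$ has rank $k$, its range contains that of $S_j$, and $S_j$ has at least $k$ positive eigenvalues. So $S_j\succeq0$ and $\Pi(S_j)$ is the projector onto its range. By Proposition 3.1, $S_j$ is the Gram matrix of an equilibrium.

These equilibria are bounded, since $\|B\|=\|A\|$ by Eq. (2). Their accumulation points have Gram matrix $S$ and so lie in $\mathcal O$. As $\mathcal O$ attracts a neighborhood of itself, the equilibria belong to $\mathcal O$ for large $j$, and $S_j=S$. ∎

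### Proof of Lemma 3.3

Index rows and columns by $0,\dots,h$, where $h=r-1$. Set $\tilde i=i-h/3$ and $w_{ij}=\frac12(\tilde i^2+\tilde j^2)+2\tilde i\tilde j$, so that

$$
w_{ij}+w_{il}+w_{lj}=(i+j+l-h)^2.
$$

Fix $W>\max|w_{ij}|$. For $t>0$, define

$$
\Lambda_{ii}=t^{W(2h+1-4i)},\qquad Q_{ij}=\begin{cases}t^{-w_{ij}}&\text{if }i+j\le h,\\0&\text{otherwise.}\end{cases}
$$

The exponent $e_{ij}=2w_{ij}+2W(2h+1-2i-2j)$ is positive when $i+j\le h$ and negative otherwise.

Substitute $X_{ij}=t^{w_{ij}}x_{ij}$ in Eq. (5). Multiply entry $(i,j)$ by $t^{w_{ij}}$, and also by $t^{-e_{ij}}$ when $i+j>h$. We obtain the equivalent system

$$
\begin{aligned}
\sum_lt^{(i+j+l-h)^2}x_{il}x_{lj}-t^{e_{ij}}x_{ij}&=1&&(i+j\le h),\\
t^{-e_{ij}}\sum_lt^{(i+j+l-h)^2}x_{il}x_{lj}-x_{ij}&=0&&(i+j>h).
\end{aligned}
$$

Its coefficients extend continuously to $t=0$, where it becomes

$$
x_{il}x_{lj}=1\quad(i+j+l=h),\qquad x_{ij}=0\quad(i+j>h).
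$$

For $i+j\le h$, label $x_{ij}$ by the triple $(i,j,h-i-j)$. There are $r(r+1)/2$ such triples. The first group of equations says that the variables of a triple and of its cyclic shift have product $1$. Any assignment of a sign $\pm1$ to each cyclic orbit of triples is therefore a solution, and there are at least $r(r+1)/6$ orbits.

At such a solution, the Jacobian is block diagonal after reordering the equations. The block of an orbit is $\pm(\mathrm{Id}+\pi)$, where $\pi$ is a permutation matrix with $\pi^3=\mathrm{Id}$, and is thus invertible. The other blocks equal $-1$. By the implicit function theorem, all these solutions continue to distinct nondegenerate solutions for small $t>0$.

An assignment that is invariant under all permutations of the triples gives a symmetric matrix, and there are at least $2^{r(r+1)/12}$ such assignments. The solution set of the system is invariant under transposition, so local uniqueness keeps their continuations symmetric. ∎

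### Proof of Proposition 3.4

Take $\Lambda$ and $Q$ from Lemma 3.3 with $r=m$. For small $\varepsilon>0$, put

$$
\Gamma=\mathrm{Id}+\varepsilon\Lambda,\qquad Q'=4Q+\Lambda^4,\qquad \Delta=\Gamma^2+\varepsilon^4Q',\qquad \Sigma=16\lambda\Delta^{-1},\qquad T=8\lambda\Gamma^{-1}.
$$

This is an augmentation model. Write $S=(\Gamma^2+\varepsilon^2Y)/16$ with $Y$ symmetric. After multiplication by $\Delta/\lambda$ on the left and on the right, Eq. (4) with $P=\mathrm{Id}$ becomes

$$
(2\Gamma^2+\varepsilon^2Y+\varepsilon^4Q')^2=4\Delta\Gamma^{-1}(\Gamma^2+\varepsilon^2Y)\Gamma^{-1}\Delta.
$$

Up to polynomials in $Y$ with coefficients $O(\varepsilon^5)$, the two sides are

$$
4\Gamma^4+2\varepsilon^2(\Gamma^2Y+Y\Gamma^2)+\varepsilon^4(Y^2+4Q')\qquad\text{and}\qquad4\Gamma^4+4\varepsilon^2\Gamma Y\Gamma+8\varepsilon^4Q'.
$$

Moreover, $\Gamma^2Y+Y\Gamma^2-2\Gamma Y\Gamma=\varepsilon^2(\Lambda^2Y+Y\Lambda^2-2\Lambda Y\Lambda)$. The difference of the two sides, divided by $\varepsilon^4$, therefore converges coefficientwise to

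$$
Y^2+2(\Lambda^2Y+Y\Lambda^2)-4\Lambda Y\Lambda-4Q'=16\,(X^2-\Lambda X\Lambda-Q),\qquad\text{where }Y=4X-2\Lambda^2.
$$

The symmetric solutions of Lemma 3.3 are also nondegenerate within the space of symmetric matrices, so they continue to small $\varepsilon$. The corresponding matrices $S$ are distinct, and positive definite because they are close to $\mathrm{Id}/16$. Being nondegenerate, they persist for all nearby data. ∎

### Proof of Lemma 4.1

Let $J$ be the Jacobian at the equilibrium of Proposition 3.1(a), and write $A_1=B_1^TU^T$. As in the stability argument of Ponce et al. (2026), associate with a perturbation the matrix

$$
\Xi=B^T\delta B-\delta A\,A^T=\begin{bmatrix}B_1^T\delta B_{11}-\delta A_1A_1^T&B_1^T\delta B_{12}\\-\delta A_2A_1^T&0\end{bmatrix}.
$$

Linearizing Eq. (2) gives $\dot\Xi=-\lambda(\Xi+\Xi^T)$. So $\ker\Xi$ is invariant under $J$. The quotient by $\ker\Xi$ is the space of all matrices with a zero lower right block, where $J$ acts as $-2\lambda$ on symmetric matrices and as $0$ on skew-symmetric ones. The latter form a space of dimension $\binom n2-\binom{n-k}2$. This is the dimension of the orbit, whose stabilizer is $O(n-k)$. The orbit is thus an attractor if and only if $J$ is Hurwitz on $\ker\Xi$.

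Consider first a vector of $\ker\Xi$ whose only nonzero blocks are $\delta A_1$, $\delta B_{11}$ and $\delta C_1=\gamma\,\delta A_1$. Writing $\delta A_1^T=\Psi B_1$, we have $\delta B_{11}=\Psi^TUB_1$. The linearization of $\dot A_1^T=-\Sigma A_1^TB_1^TB_1+T^TC_1^TB_1-\lambda A_1^T$ is

$$
\big[-\Sigma\Psi B_1B_1^T-\Sigma UB_1B_1^T(U^T\Psi+\Psi^TU)+\gamma T^T\Psi B_1+T^TUB_1\Psi^TU-\lambda\Psi\big]B_1=-(\mathcal D_\gamma\Psi)B_1,\tag{10}
$$

where we used Eq. (3).

(a) For SG, $\gamma=1$ and these vectors form an invariant subspace, since the dynamics keep the other blocks equal to zero. By Eq. (10), $J$ acts on it as $-\mathcal D_1$.

(b) Suppose that $\ker\Xi$ contains an eigenvector with eigenvalue $\mu$, where $\operatorname{Re}\mu\ge0$. Then $\delta C=\gamma\,\delta A$, with $\gamma=1$ for SG and $\gamma=(1-\alpha)/(1-\alpha+\mu)$ for EMA. In the second case $\bar\mu(1-\gamma)=|\mu|^2/(1-\alpha+\mu)$. So $(\mu,\gamma)\in\Omega$ in both cases.

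The condition $\Xi=0$ gives $\delta B_{12}=0$. The equation for $\delta A_2$ is then $\mu\,\delta A_2=-\lambda\,\delta A_2$, so $\delta A_2=\delta C_2=0$. Next,

$$
\mu\,\delta B_{21}=-\delta B_{21}(A_1\Sigma A_1^T+\lambda\,\mathrm{Id}),\qquad\mu\,\delta B_{22}=-\lambda\,\delta B_{22},
$$

so these two blocks vanish as well. Equation (10) now gives $(\mu+\mathcal D_\gamma)\Psi=0$ with $\Psi\ne0$, contradicting uniform stability.

(c) Work with SG and $n=k$. Consider the pairs $(A,B)$ near $(A_1,B_1)$ such that $B^TB=AA^T$ and $\Xi(A-A_1,B-B_1)$ is symmetric. The derivative of these conditions is $(\Xi+\Xi^T,\Xi-\Xi^T)$, which is onto. They therefore define a manifold of dimension $km$ with tangent space $\ker\Xi$.

On this manifold, the equation $\dot A=0$ has an invertible derivative by Eq. (10). So it has a solution depending continuously on the data. There, Eq. (2) gives $B^T\dot B=0$, hence $\dot B=0$, and $(A^TB^{-1},B)$ solves Eq. (3).

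Uniform stability implies that $\mathcal D_1$ is invertible, because $(0,1)\in\Omega$. It is also an open condition. Indeed, the operators $\mathcal D_\gamma$ with $|\gamma|\le1$ are bounded locally uniformly in the data, so only a compact part of $\Omega$ needs to be tested. ∎

### Proof of Proposition 4.2

Multiplying $\Sigma$, $T$ and $\lambda$ by a common positive factor preserves Eq. (3) and uniform stability, so we take $\lambda=1$. At $\varepsilon=0$ we have $0\prec T\prec\Sigma$, because $\beta_a<1/2<\omega/(\omega+1)$. These inequalities persist for small $\varepsilon$. Since the set of pairs is finite, it suffices to treat one pair.

**The equilibrium.** Let $V_a\subset F_a$ be the six summands in Eq. (9). By Eq. (7) and the definition of $Z$, we have $u^TZv=0$ for all $u,v\in\bigoplus_aV_a$. Change orthonormal bases within the blocks so that $\bigoplus_aV_a$ is spanned by coordinate vectors $e_i$, $i\in I$. Then

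$$
Z_{li}=0\qquad(l,i\in I).
$$

Write $b_j=D_{jj}$, let $E$ be the matrix with columns $e_i$ for $i\in I$, and put $U=G^{1/2}E$ and $B_1=\operatorname{diag}(b_i)_{i\in I}$. Then $U^TU=\mathrm{Id}$. The data were chosen so that

$$
\mathcal P(s):=s^2\hat\Sigma-s\hat T+G=(\omega sD^{-1}-\mathrm{Id})(sD^{-1}-\mathrm{Id})+\varepsilon(sD^{-1}-\mathrm{Id})Z(sD^{-1}-\mathrm{Id}).
$$

In particular, *row $j$ and column $j$ of $\mathcal P(b_i)$ vanish whenever $b_j=b_i$*. Column $i$ of the left side of Eq. (3) is $G^{-1/2}\mathcal P(b_i)e_i=0$, so $(U,B_1)$ is an exact solution.

**The linearized equation.** Fix $\zeta$. Suppose that $(\mu+\mathcal D_\gamma)\Psi=0$ for some $(\mu,\gamma)\in\Omega$, with $\Psi=G^{1/2}\Phi$ and $\|\Phi\|=1$. Set $H=E^TG\Phi$. After multiplication by $G^{1/2}$, column $i\in I$ of this equation reads

$$
\big[\mu G+(1-\gamma)b_i\hat T+\mathcal P(b_i)\big]\Phi_i+\sum_{l\in I}\big(b_l^2H_{li}\hat\Sigma-H_{il}G\big)e_l=0.\tag{11}
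$$

All $O(\cdot)$ terms below are uniform in $\mu$, $\gamma$ and $\Phi$ as $\varepsilon\to0$. The number $\mu$ is bounded, since $\mathcal D_\gamma$ is. Put $\sigma=\mu+(\omega+1)(1-\gamma)$. The definition of $\Omega$ gives

$$
\operatorname{Re}\sigma\ge0,\qquad|\mu|\le|\sigma|,\qquad|1-\gamma|\le|\sigma|.
$$

We also use the polynomials

$$
q(\theta)=(\omega\theta-1)(\theta-1),\qquad p(\theta)=q(\theta)+\omega-1=\omega(\theta-1)^2+(\omega-1)\theta.
$$

We have $p(\theta)>0$ for all $\theta>0$, and $q(\beta_a/\beta_c)>0$ for $a\ne c$.

Call an entry $(j,i)$ of $\Phi$ *slow* if $j\notin I$ and $b_j=b_i$. Write $\Phi=\phi+\chi$, where $\phi$ collects the slow entries.

**Step 1: the other entries are small.** Let $\theta=b_i/b_j$ and $f_{ji}=\mu+(1-\gamma)(\omega+1)\theta+q(\theta)$, so that $\operatorname{Re}f_{ji}\ge q(\theta)$. Row $j$ of Eq. (11) gives

$$
f_{ji}\Phi_{ji}=O(\varepsilon)\quad(j\notin I),\qquad(f_{ji}+\omega)\Phi_{ji}-\Phi_{ij}=O(\varepsilon)\quad(j\in I).
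$$

The first relation bounds the entries with $j\notin I$ and $b_j\ne b_i$. In the second, $|f_{ji}+\omega|\ge1+p(\theta)>1$, so applying it to an entry of largest modulus in $I\times I$ bounds all those entries. Hence $\chi=O(\varepsilon)$ and $\|\phi\|=1+O(\varepsilon)$.

**Step 2: their leading term.** Let $l,i\in I$ and $\theta=b_i/b_l$. Since $\mathcal P(b_i)\phi_i=0$ and $Z$ vanishes on $I\times I$, row $l$ of Eq. (11) gives

$$
q(\theta)\Phi_{li}+\omega H_{li}-H_{il}=O(\varepsilon^2+\varepsilon|\sigma|).
$$

Also $H_{li}=\Phi_{li}+\varepsilon(Z\phi)_{li}+O(\varepsilon^2)$. Write $q=q(\theta)$ and $q'=q(1/\theta)$. Substituting, and then exchanging $i$ and $l$, we obtain

$$
\begin{aligned}
(q+\omega)H_{li}-H_{il}&=\varepsilon q\,(Z\phi)_{li}+O(\varepsilon^2+\varepsilon|\sigma|),\\
(q'+\omega)H_{il}-H_{li}&=\varepsilon q'(Z\phi)_{il}+O(\varepsilon^2+\varepsilon|\sigma|).
\end{aligned}
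$$

Add $q'$ times the first line to $q$ times the second. The resulting coefficients are

$$
q'(q+\omega)-q=-\frac{(\omega+1)(\theta-1)p(\theta)}{\theta^2},\qquad q(q'+\omega)-q'=\frac{(\omega+1)(\theta-1)p(\theta)}{\theta},
$$

and $qq'=(\omega\theta-1)(\theta-1)^2(\theta-\omega)/\theta^2$. For $b_i\ne b_l$, it follows that

$$
H_{il}-\frac{b_l}{b_i}H_{li}=\varepsilon\,\frac{\kappa(b_i,b_l)}{b_i}\,g_{li}+O(\varepsilon^2+\varepsilon|\sigma|),\qquad\text{where }g_{li}=(Z\phi)_{li}+(Z\phi)_{il}.\tag{12}
$$

**Step 3: the slow entries.** Let $(j,i)$ be slow. Row $j$ of $\mathcal P(b_i)$ vanishes, so row $j$ of Eq. (11) gives

$$
\sigma\phi_{ji}=\varepsilon\sum_{l\in I}Z_{jl}\Big(H_{il}-\frac{b_l}{b_i}H_{li}\Big)+O(\varepsilon|\sigma|).
$$

Only indices with $b_l\ne b_i$ contribute, since the diagonal blocks of $Z$ are zero. By Eq. (12),

$$
(\sigma-\varepsilon^2\mathcal R)\phi=O\big(\varepsilon(\varepsilon^2+|\sigma|)\big),\qquad\text{where }(\mathcal R\phi)_{ji}=\frac1{b_i}\sum_{l\in I}\kappa(b_i,b_l)Z_{jl}\,g_{li}.\tag{13}
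$$

The real linear operator $\mathcal R$ acts on the slow entries and does not depend on $\varepsilon$, $\mu$ or $\gamma$. By Lemma 6.1 below, it is Hurwitz when $\zeta$ is small. There is then $c_0>0$ such that

$$
\|(z-\mathcal R)\phi\|\ge c_0(1+|z|)\|\phi\|\qquad\text{whenever }\operatorname{Re}z\ge0.
$$

Taking $z=\sigma/\varepsilon^2$ and comparing with Eq. (13) gives $\|\phi\|=O(\varepsilon)$. For small $\varepsilon$, this contradicts Step 1. So the solution is uniformly stable. ∎

**Lemma 6.1.** *If $(V,V')$ is nondegenerate, then $\mathcal R$ is Hurwitz for all small enough $\zeta>0$.*

*Proof.* We study the real linear system $\dot\phi=\mathcal R\phi$. View $\phi$ as a family of maps $\phi_a$ from $V_a$ to its orthogonal complement in $F_a$. Block $(a,c)$ of $g$ is the bilinear form

$$
(u,v)\mapsto(\phi_au)^TZv+u^TZ\phi_cv\qquad\text{on }V_a\times V_c.
$$

Let $\mathcal E_{ac}$ be half its squared norm. The definition of $\mathcal R$ says that

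$$
\beta_a\dot\phi_a=\sum_{c\ne a}\kappa_{ac}\nabla_{\phi_a}\mathcal E_{ac}.
$$

From now on $c$ ranges over $1,2,3$, and we set $\psi_c=-\phi_c^T:V\to V^\perp$. By our choice of $Z$, the only nonzero terms are

$$
\kappa_{0c}\mathcal E_{0c}=\tfrac{\beta_c}2\|\phi_0-\psi_c\|^2,\qquad\kappa_{c4}\mathcal E_{c4}=\tfrac\zeta2\|L_c(\psi_c,\phi_4)\|^2.
$$

With $d_c=\phi_0-\psi_c$ and $\mathcal E=\frac12\sum_c\|L_c(\psi_c,\phi_4)\|^2$, the system is

$$
\beta_0\dot\phi_0=\sum_c\beta_cd_c,\qquad\beta_c\dot\psi_c=\beta_cd_c+\zeta\nabla_{\psi_c}\mathcal E,\qquad\beta_4\dot\phi_4=-\zeta\nabla_{\phi_4}\mathcal E.
$$

Put $\bar\beta=\beta_0-\beta_1-\beta_2-\beta_3$, which is positive, and $\bar\phi=(\beta_0\phi_0-\sum_c\beta_c\psi_c)/\bar\beta$. We use $d=(d_1,d_2,d_3)$ and $z=(\bar\phi,\phi_4)$ as coordinates. When $d=0$, we have $\phi_0=\psi_c=\bar\phi$. The first two equations become

$$
\dot d_c=-d_c+\frac1{\beta_0}\sum_{c'=1}^3\beta_{c'}d_{c'}-\frac\zeta{\beta_c}\nabla_{\psi_c}\mathcal E,\qquad\bar\beta\,\dot{\bar\phi}=-\zeta\sum_c\nabla_{\psi_c}\mathcal E.
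$$

The system therefore has the form

$$
\dot d=N_1d+O(\zeta)(\|d\|+\|z\|),\qquad\dot z=\zeta N_2z+O(\zeta)\|d\|,
$$

with $N_1$ and $N_2$ independent of $\zeta$.

The eigenvalues of $N_1$ are $-1$ and $-\bar\beta/\beta_0$. The map $N_2$ is minus the gradient of $\frac12\sum_c\|L_c(\bar\phi,\phi_4)\|^2$ for the metric $\bar\beta\|\bar\phi\|^2+\beta_4\|\phi_4\|^2$. This quadratic form is positive definite by nondegeneracy. So both $N_1$ and $N_2$ are Hurwitz.

Choose positive definite quadratic forms in $d$ and in $z$ whose derivatives along $N_1$ and $N_2$ are $-\|d\|^2$ and $-\|z\|^2$. Along the full system, their sum has derivative

$$
-\|d\|^2-\zeta\|z\|^2+O(\zeta)\,\|d\|\,(\|d\|+\|z\|),
$$

which is negative definite for small $\zeta$. ∎

### Proof of Lemma 4.3

Take $\Lambda$ and $Q$ from Lemma 3.3. For $u,v,w\in\mathbb R^r$, define

$$
M_1(u,v,w)=(u,v),\qquad M_2(u,v,w)=(\Lambda u,w),\qquad M_3(u,v,w)=(v,\Lambda w+Qu).
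$$

In the chart $V=\{(u,Xu)\}$, $V'=\{(u,Yu,Y'u)\}$, the conditions (7) read

$$
Y=X,\qquad Y'=X\Lambda,\qquad\Lambda Y'+Q=XY.
$$

Eliminating $Y$ and $Y'$ gives Eq. (5), and this elimination preserves nondegeneracy. ∎

### Proof of Theorem 4.4 and Corollary 4.5

Apply Proposition 4.2 to the pairs of Lemma 4.3. Distinct pairs give distinct feature spaces (9), and the data (8) tend to the stated diagonal data as $\varepsilon\to0$. By Lemma 4.1(c), these finitely many solutions persist on an open neighborhood of the data, where they remain uniformly stable and keep distinct feature spaces. By Lemma 4.1(b), they are attractors for every $n\ge5r$, for SG and for every $\alpha<1$.

The corollary follows by taking $r=\lfloor m/11\rfloor$ and using Corollary 3.2. ∎

### Proof of Proposition 4.6

Let $r=2s$, and let $\mathcal M=\mathrm{Gr}_r(\mathbb R^{2r})\times\mathrm{Gr}_r(\mathbb R^{3r})$ be the manifold of pairs $(V,V')$. Let $\mathcal F$ be the vector bundle on $\mathcal M$ with fiber $\operatorname{Hom}(V',V^\perp)^3$. Its rank equals $\dim\mathcal M$. Both $\mathcal F$ and the tangent bundle of $\mathcal M$ are sums of Hom bundles between bundles of even rank, so both are orientable.

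A triple $(M_c)$ defines the section $(P_{V^\perp}M_c|_{V'})_c$ of $\mathcal F$, whose zeros are the compatible pairs. These sections span every fiber. By parametric transversality, all zeros are nondegenerate for almost every triple. Their number is then finite and at least $|\int_{\mathcal M}e(\mathcal F)|$, where $e$ denotes the Euler class.

To compute this integral, identify $\mathbb R^{2r}$ with $\mathbb C^{2s}$ and $\mathbb R^{3r}$ with $\mathbb C^{3s}$. Multiplication by unit complex numbers gives a circle action on $\mathcal M$, which lifts to $\mathcal F$ by conjugation. Its fixed set is

$$
\mathcal M_0=\mathrm{Gr}_s(\mathbb C^{2s})\times\mathrm{Gr}_s(\mathbb C^{3s}).
$$

Over $\mathcal M_0$, each real Hom space splits into complex-linear maps, of weight $0$, and antilinear maps, of weight $2$. Write $\mathcal F=\mathcal F_0\oplus\mathcal F_2$ accordingly. The normal bundle $\mathcal N$ of $\mathcal M_0$ and the bundle $\mathcal F_2$ both have weight $2$ and complex rank $3s^2$.

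The localization formula (Atiyah and Bott, 1984) states that the integral of an equivariant class over $\mathcal M$ equals the integral over $\mathcal M_0$ of its restriction divided by the equivariant Euler class of $\mathcal N$. Let $u$ be the equivariant parameter, and let $f_i$ and $\nu_i$ be the Chern roots of $\mathcal F_2$ and $\mathcal N$. Then

$$
\int_{\mathcal M}e(\mathcal F)=\pm\int_{\mathcal M_0}e(\mathcal F_0)\prod_{i=1}^{3s^2}\frac{2u+f_i}{2u+\nu_i}=\pm\int_{\mathcal M_0}e(\mathcal F_0),
$$

because $e(\mathcal F_0)$ already has top degree on $\mathcal M_0$.

Nondegenerate zeros of holomorphic sections count positively. The last integral is thus the number of compatible pairs of a generic *complex* triple, with $s$ in place of $r$. Lemma 4.3 provides a triple of that size with at least $2^{s(s+1)/6}$ nondegenerate pairs. They are also nondegenerate over $\mathbb C$, so they persist under a small generic complex perturbation. The integral is therefore at least $2^{s(s+1)/6}=2^{r(r+2)/24}$.

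The statement about attractors follows from Proposition 4.2 and Lemma 4.1(b). ∎
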